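# The Optimal Generalization Rate for Relative Flatness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative flatness measures the curvature of the loss of a model $f(x)=g(\mathbf w\phi(x))$ in the layer $\mathbf w$. Petzka, Kamp, Adilova, Sminchisescu and Boley used it to bound the generalization gap at the rate $n^{-2/(4+m)}$, where $n$ is the sample size and $m$ the feature dimension. We determine the optimal rate for unrestricted heads $g$, given a one-sided bound on the Taylor remainder at the training points. For relative flatness $\kappa$ and a layer of rank $r\ge3$, it is $\kappa^{r/(2+r)}n^{-2/(2+r)}$. For rank at most two it is $\sqrt{\kappa/n}$ up to logarithms. The bound is non-asymptotic and does not involve $m$. For classification it needs no smooth density, no locally constant labels and no local minimum. The matching lower bound holds even when all three are present.

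## 1 Introduction

The question of whether flat minima generalize goes back to Hochreiter and Schmidhuber [11]. The trace of the loss Hessian cannot settle it, because rescaling the layers of a ReLU network changes the trace but not the function [5]. Petzka et al. [21] introduced *relative flatness*, which is unaffected by such rescaling, and derived from it a bound with no capacity term for the later layers. Subsequent work on the measure still rests on their theorem [8, 22]. We replace it by a bound of optimal order.

Formally, let $S$ consist of $n\ge2$ independent samples $(x_i,y_i)$ from a distribution $\mathcal D$, and let $\ell$ be a loss with values in $[0,1]$. A model $f(x)=g(\mathbf w\phi(x))$ has a feature map $\phi:\mathcal X\to\mathbb R^m$, a matrix $\mathbf w\in\mathbb R^{d\times m}$ and a *head* $g$. Its generalization gap is
$$\mathcal E_{gen}(f,S)=\mathbb E_{\mathcal D}\,\ell(f(x),y)-\mathcal E_{emp}(f,S),\qquad \mathcal E_{emp}(f,S)=\frac1n\sum_{i=1}^n\ell(f(x_i),y_i).$$
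Theorem 6 of [21] assumes a smooth feature density, noise-free and approximately locally constant labels, and a local minimizer $\mathbf w$. It states that with probability $1-\Delta$, up to higher orders,
$$\mathcal E_{gen}(f,S)\lesssim n^{-\frac2{4+m}}\Big(\frac{\kappa_{Tr}}{2m}+C_1+\frac{C_2}{\sqrt\Delta}\Big),\tag{1}$$
where $\kappa_{Tr}$ is the relative flatness and $C_1,C_2$ depend on the density.

For $G$ classes, normalized features and $\operatorname{rank}\mathbf w\le r$ with $r\ge3$, our main theorem gives
$$\mathcal E_{gen}(f,S)\le C\,\kappa_+^{\frac r{2+r}}\Big(\frac Gn\Big)^{\frac2{2+r}}+\text{explicit terms of smaller order},\tag{2}$$
for every distribution and for all $g$ and $\mathbf w$ at once. The quantity $\kappa_+$ is $\kappa_{Tr}$ with negative per-sample contributions dropped, and it equals $\kappa_{Tr}$ at zero training loss. Here and below, $C$ denotes universal constants. The exponent in (2) improves on (1) even when $r=m$. For a last layer, $r$ is at most the number of classes, however large $m$ is.

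We start from the observation of [21] that $g((\mathbf w+\mathbf wA)z)=g(\mathbf w(z+Az))$, so flatness limits the growth of the loss around the training features. Instead of estimating a density, we let each training point supply a paraboloid that lies above the loss. We take the minimum of these paraboloids, adding them in order of increasing curvature. In a flat model few points need sharp paraboloids. Each stage therefore lowers the minimum at only a few training points, and we show that its statistical cost is governed by their number rather than by $n$.

The result has the following limits. As in the proof of (1), the loss is bounded and $\phi$ does not depend on $S$. Taking $\phi=\mathrm{id}$ covers networks trained end to end. Both bounds also need control of a Taylor remainder. In [21] this is an unspecified $O(\delta^3)$ term, needed on average over directions. We use an explicit constant $M$, which takes the worst direction at each training point but is one-sided and averaged over the sample. Some condition of this kind is unavoidable (Sec. 6). Related work and the origins of our tools are discussed in Appendix A.

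**Contribution.** We prove (i) the bound (2), which is free of the feature dimension and depends on $\Delta$ only through $\sqrt{\log(1/\Delta)/n}$; (ii) a version in which the decay of a Hessian spectrum replaces the rank; and (iii) lower bounds showing that the exponents of $n$ and of the flatness are both optimal.

## 2 One-Sided Representativeness

This section quantifies how well a sample represents $\mathcal D$ for functions that vanish at most training points. Write $z=\phi(x)$ and $\zeta=(z,y)$. Let $P$ be the law of $\zeta$ and $P_n$ the empirical law of $\zeta_1,\dots,\zeta_n$. We write $PF=\int F\,dP$.

**Cells.** Relative flatness weights each sample by $\|z\|^2$, so we group features by their norm. For $z\ne0$ let $R(z)=2^{\lceil\log_2\|z\|\rceil}$ and $\bar z=z/R(z)$. A *cell* is the set of all $(z,y)$ with given values of $y$ and $R(z)$. Before sampling, fix any $G\ge1$ cells. Let $\Gamma$ be their union and put $\eta=P(\Gamma^c)$. For normalized features and $G$ classes we can take $\eta=0$. Appendix B treats infinite label spaces.

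**Semiconcave functions of a projection.** For $k\ge2$ and $\beta\ge1$, let $\mathcal C_{k,\beta}$ be the set of functions $\varphi:\mathbb R^k\to[0,1]$ for which $\varphi-\beta\|\cdot\|^2$ is concave. Let $\mathcal F_{k,\beta}$ consist of the functions
$$\Phi(z,y)=\varphi_a(U\bar z)\ \text{ on each cell }a\subseteq\Gamma,\qquad \Phi=1\ \text{ outside }\Gamma,$$
where $\varphi_a\in\mathcal C_{k,\beta}$ and $U\in\mathbb R^{k\times m}$ has operator norm at most one. This class contains the constant $1$ and grows with $\beta$.

**Lemma 1.** *Given $2n$ points and $0<t\le1$, the class $\mathcal F_{k,\beta}$ can be partitioned into $N$ sets of diameter at most $t$ in the maximum norm on these points, where*
$$\log N\le G\,(C\beta/t)^{k/2}+Ck^2\beta t^{-2}\log n .$$

For a function $D\ge0$ and an integer $1\le s\le n$, define
$$\Lambda_s(D)=\max_{|I|\le s}\Big(\sum_{i\in I}D(\zeta_i)-\sum_{i\notin I}D(\zeta_i)\Big).$$
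If $D$ vanishes at all but $s$ training points, then $\Lambda_s(D)=nP_nD$.

**Proposition 2.** *There is a universal $C_0\ge1$ such that, with $\xi=C_0\beta(G/s)^{2/k}$,*
$$\mathbb E\sup_D\big[\Lambda_s(D)-nPD\big]\le Cs\,\omega_k(\xi)+Ck\sqrt{s\beta}\,\log^{3/2}n .$$
*The supremum is over all $D=\Phi-\Phi'\ge0$ with $\Phi,\Phi'\in\mathcal F_{k,\beta}$, and*
$$\omega_k(\xi)=\xi+\sum_{l\ge1:\ 2^{-l}\ge\xi}2^{-l}(2^l\xi)^{k/4}.$$

The right side is what chaining gives for a sample of size $s$, although nothing is assumed about the support of $D$ under $P$.

## 3 Feature Robustness and Envelopes

We now express robustness to feature perturbations through quadratic upper bounds. A *loss profile* is a measurable function $F:\mathbb R^m\times\mathcal Y\to[0,1]$. A model has the profile $F(z,y)=\ell(g(\mathbf wz),y)$, and its gap is $(P-P_n)F$. The loss under a relative perturbation $v$ of the $i$-th feature vector is
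$$F_i(v)=F(z_i+\|z_i\|v,\;y_i).$$

**Definition 3.** A positive semidefinite matrix $H_i$ is an *envelope* of $F$ at the $i$-th sample if there is a vector $p_i$ with
$$F_i(v)\le q_i(v):=F_i(0)+\langle p_i,v\rangle+\tfrac12v^\top H_iv\qquad\text{for all }v\in\mathbb R^m.$$

**Theorem 4.** *For every $\mathcal D$ and $\Delta\in(0,1)$, the following holds with probability at least $1-\Delta$, simultaneously for all loss profiles $F$, all envelopes $H_1,\dots,H_n$ of $F$, all integers $k\ge2$ and all $b\ge1$. Let*
$$K=\frac1n\sum_i(\operatorname{Tr}H_i-b)_+,$$
*and let $\tau_k$ be the sum of all but the $k$ largest eigenvalues of $\frac1n\sum_iH_i$. Then*
$$(P-P_n)F\le C\Bigg[K^{\frac k{2+k}}\Big(\frac Gn\Big)^{\frac2{2+k}}+b\Big(\frac Gn\Big)^{\frac2k}+\sqrt{\tau_k}+k\log^2n\sqrt{\frac{G(K+b^2)}n}+\sqrt{\frac{\log(1/\Delta)}n}\Bigg]+\eta .$$

Both $k$ and the leading eigenspace may depend on the sample. A layer of full rank thus behaves like one of rank $k$ when its envelopes are concentrated in $k$ directions.

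## 4 Relative Flatness and Envelopes

We next construct envelopes from the Hessian. Assume that $u\mapsto\ell(g(u),y_i)$ is twice differentiable at $\mathbf wz_i$, with Hessian $W_i$. Let $\mathbf w_s$ be the rows of $\mathbf w$, and let $H_{s,s'}$ be the corresponding blocks of the Hessian of $\mathcal E_{emp}$. Relative flatness is defined in [21] as
$$\kappa_{Tr}=\sum_{s,s'}\langle\mathbf w_s,\mathbf w_{s'}\rangle\operatorname{Tr}H_{s,s'}.$$
The chain rule gives $H_{s,s'}=\frac1n\sum_i(W_i)_{s,s'}z_iz_i^\top$. Hence
$$\kappa_{Tr}=\frac1n\sum_i\kappa_i,\qquad \kappa_i=\|z_i\|^2\operatorname{Tr}(\mathbf w^\top W_i\mathbf w)=\operatorname{Tr}\nabla^2F_i(0).$$

**Definition 5.** Let $T_i$ be the second-order Taylor polynomial of $F_i$ at $0$. We set
$$\kappa_+=\frac1n\sum_i(\kappa_i)_+,\qquad M=\sup_{0<\delta\le1}\ \frac1{n\delta^3}\sum_i\ \sup_{\|v\|\le\delta}\big(F_i(v)-T_i(v)\big).$$

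**Properties.** (i) We have $\kappa_+=\kappa_{Tr}$ if the training loss is zero, or if the loss is convex near each training point. (ii) If the third directional derivatives of the $F_i$ are bounded by $M_3$ on the unit ball, then $M\le M_3/6$. It can be far smaller, because only excess over the Taylor polynomial counts. (iii) Both quantities depend only on the $F_i$. They are therefore unchanged by layer-wise rescaling and by any reparameterization of $(g,\mathbf w)$ that preserves the function.

**Proposition 6.** *Let $\operatorname{rank}\mathbf w\le r$, $M<\infty$ and $0<\delta\le1$. There are envelopes $H_i$, with ranges in the row space of $\mathbf w$, such that*
$$\frac1n\sum_i\big(\operatorname{Tr}H_i-4r\delta^{-2}\big)_+\le\kappa_++16rM\delta .$$
*Moreover,*
$$\kappa_{Tr}\le\kappa_+\le\kappa_{Tr}+16rM\delta+2r\delta^{-2}\mathcal E_{emp}(f,S).\tag{3}$$

## 5 Flatness and Generalization

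Sections 2–4 together give the main theorem.

**Theorem 7.** *Fix $\phi$, any distribution $\mathcal D$ and $\Delta\in(0,1)$. With probability at least $1-\Delta$, the following holds simultaneously for all integers $r\ge2$, all $0<\delta\le1$, and all models $f=g(\mathbf w\phi(\cdot))$ as in Section 4 with $\operatorname{rank}\mathbf w\le r$. With $K_\delta=\kappa_++rM\delta$,*
$$\mathcal E_{gen}(f,S)\le C\Bigg[K_\delta^{\frac r{2+r}}\Big(\frac Gn\Big)^{\frac2{2+r}}+\frac r{\delta^2}\Big(\frac Gn\Big)^{\frac2r}+r\log^2n\sqrt{\frac{G(K_\delta+r^2\delta^{-4})}n}+\sqrt{\frac{\log(1/\Delta)}n}\Bigg]+\eta .$$
*In particular:*

*(a) If $r\ge3$, $G$ and $\Delta$ are fixed, then uniformly over models with bounded $\kappa_+$ and $M$,*
$$\mathcal E_{gen}(f,S)\le C\kappa_+^{\frac r{2+r}}\Big(\frac Gn\Big)^{\frac2{2+r}}+o\big(n^{-\frac2{2+r}}\big)+\eta .$$

*(b) If $\operatorname{rank}\mathbf w\le2$, then*
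$$\mathcal E_{gen}(f,S)\le C\log^2n\sqrt{\frac{G(\kappa_++M+1)}n}+C\sqrt{\frac{\log(1/\Delta)}n}+\eta .$$

By (3), one may replace $\kappa_+$ by $\kappa_{Tr}+16rM+2r$. This gives the form "relative flatness plus a constant" of (1), with the better rate. At zero training loss no additive constant remains in the leading term of (a).

The theorem allows label noise and distributions without a density. Each paraboloid is used only for test points with the label of its own training point, which is why labels need not be locally constant. The gradients $p_i$ are kept throughout, which is why no stationarity is needed.

## 6 Optimality of the Bound

The next result shows that no bound valid for all minimizers can have better exponents. We use the smooth loss $\ell(\hat y,y)=\hat y(1-y)+(1-\hat y)y$ on $[0,1]^2$ and the constant label $y=0$.

**Theorem 8.** *Let $2\le r\le m$ and $1\le B\le n^{2/r}$.*

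*(a) There is a distribution with a smooth, compactly supported feature density, and with $G=1$ and $\eta=0$, for which the following holds with probability at least $1/2$. Some model with a smooth head and $\operatorname{rank}\mathbf w=r$ satisfies*
$$\mathcal E_{emp}=0,\qquad M=0,\qquad \kappa_{Tr}=\kappa_+\le9000\,rB,\qquad \mathcal E_{gen}\ge\tfrac14B^{\frac r{2+r}}n^{-\frac2{2+r}} .$$

*(b) If $m>4n$ and $1\le B\le n$, the same holds for a discrete distribution, with $\operatorname{rank}\mathbf w=1$, $\kappa_{Tr}\le44B$ and $\mathcal E_{gen}\ge\frac14\sqrt{B/n}$.*

Thus Theorem 7 is sharp up to a factor depending only on $r$ when $r\ge3$, and up to $\log^2n$ for rank at most two. The models in (a) are global minimizers. The density is a mixture of two fixed smooth densities supported away from the origin, so the constants $C_1,C_2$ of (1) stay bounded.

The same distribution shows that the remainder cannot be ignored. Take a smooth head that vanishes near the training points and equals one outside slightly larger neighborhoods. It has $\mathcal E_{emp}=\kappa_{Tr}=0$, and its gap is arbitrarily close to one.

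## 7 Discussion and Conclusion

Relative flatness limits how many training points can have high curvature, and this fixes the rate $n^{-2/(2+r)}$. The feature dimension and the density assumptions in (1) come from kernel density estimation and can be removed. The dependence on the rank cannot be removed while the head is unrestricted.

We have not determined the logarithmic factor for rank at most two, or the best dependence of the leading constant on $r$. It would also be useful to estimate $M$ and $\tau_k$ for trained networks.

---

**Organization of the Appendix.** Appendix A compares our results with earlier work. Appendix B covers general label spaces. Appendix C proves the statements of the main text in order.

## A Related Work

The closest result is (1), which Taleghani et al. [22] carry over to convolutional networks. Ma and Ying [16] and Miyagawa [19] also pass from flatness to input smoothness. They treat interpolating solutions of the squared loss and assume that neighborhoods of the sample cover most of the distribution. Opazo [20] points out that stationarity of the empirical risk does not remove per-sample gradients, which our envelopes retain.

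PAC-Bayes flatness bounds [7, 14, 23] pay for all trained parameters, and the results of [15, 24] concern particular architectures. They can give faster rates for restricted models, but they do not cover arbitrary heads. Likewise, a global two-sided bound on third derivatives gives faster rates through classical entropy estimates [12], with no role for flatness. Under our one-sided condition, Theorem 8 shows that flatness determines the worst-case gap.

Methodologically, the nearest work is on average smoothness [1, 9, 10]. For Hölder exponent $\alpha\le1$ in dimension $k$, Hanneke et al. [9] obtain, up to logarithms, the rate $n^{-\alpha/(k+\alpha)}$ without noise and $n^{-\alpha/(k+2\alpha)}$ with noise. At the formal value $\alpha=2$ these are the exponents of (2) and (1). We obtain the faster one with noise, for a one-sided second-order condition. Discarding the samples with the largest local constants is an idea from that work. So is the use of a heavy and a light component in the lower bound.

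Sorting points by the opening of a touching paraboloid is standard in elliptic regularity [4]. Lemma 1 combines two known entropy bounds, due to Bronshtein [3] and Zhang [25]. We prove it, using the regularization of Lasry and Lions [13], only to make the constants universal. Semiconcave entropy also underlies fast rates in optimal transport [17], and dimension-free rates for learned projections appear in [2]. Chaining is due to Dudley [6]. To our knowledge, the new steps are the one-sided estimate of Proposition 2 and its application to a decreasing chain of envelopes.

## B General Labels

The setting of [21] permits an infinite label space, with noise-free labels $y(z)$. Its label hypothesis says that, with $z_i^v=z_i+\|z_i\|v$ and for $0<\delta\le1$,
$$\frac1n\sum_i\sup_{\|v\|\le\delta}\big|\ell(g(\mathbf wz_i^v),y(z_i^v))-\ell(g(\mathbf wz_i^v),y_i)\big|\le M'\delta^3.\tag{4}$$
It also assumes $\mathbb E\|z\|^{-m}<\infty$. Its constant $C_2$ contains the volume of the feature support, which we take to be bounded.

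**Corollary 9.** *Suppose the labels are noise-free, the features are bounded and $\mathbb E\|z\|^{-m}<\infty$. For models satisfying (4), the first bound of Theorem 7 holds with $r=\max(m,2)$, with $M+M'$ in place of $M$, and with $G=O(\log n)$ and $\eta\le1/n$. For bounded $\kappa_{Tr}$, $M$ and $M'$, the gap is at most $O((\log n/n)^{2/(2+m)})$ if $m\ge3$ and $O(n^{-1/2}\log^{5/2}n)$ if $m\le2$. Both are $o(n^{-2/(4+m)})$.*

*Proof.* Use the profile $z\mapsto\ell(g(\mathbf wz),y(z))$ with a single dummy label. By (4), it exceeds the polynomials $T_i$ with remainder constant at most $M+M'$. The proof of Proposition 6, run on $V=\mathbb R^m$, uses only this bound, $T_i(0)=F_i(0)$ and $0\le F_i\le1$. The proof of Theorem 7 therefore applies.

Since $P(\|z\|\le t)\le t^m\,\mathbb E\|z\|^{-m}$, some $O(\log n)$ cells carry all but $1/n$ of the mass. The rates follow from (3) and the choices of $\delta$ in C.5. ∎

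## C Proofs

We use three standard facts.

- A ball of radius $R$ in $\mathbb R^k$ contains an $h$-net of at most $(1+2R/h)^k$ points.
- For a vector $\sigma$ of independent uniform signs, $\mathbb E\max_{j\le N}\langle\sigma,a_j\rangle\le\sqrt{2\log N}\,\max_j\|a_j\|$.
- If changing one of $n$ independent arguments changes $Z$ by at most $c$, then $\Pr(Z>\mathbb EZ+t)\le e^{-2t^2/(nc^2)}$ [18].

The classes $\mathcal F_{k,\beta}$ are separable in the supremum norm, so all suprema below are measurable.

### C.1 Proof of Lemma 1

Let $\varphi\in\mathcal C_{k,\beta}$ and $u\in\mathbb R^k$. By concavity there is a vector $p$ with
$$0\le\varphi(u+v)\le\varphi(u)+\langle p,v\rangle+\beta\|v\|^2\quad\text{for all }v.\tag{5}$$
Minimizing the right side gives $\|p\|\le2\sqrt\beta$. Applying (5) along a finely subdivided segment then shows that $\varphi$ is $2\sqrt\beta$-Lipschitz.

**Regularization.** Define
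$$\Psi(\mu)=\sup_u\big[\varphi(u)-2\beta\|u-\mu\|^2\big]\in[0,1].$$
Then $\Psi+2\beta\|\cdot\|^2$ is convex, as a supremum of affine functions. Also
$$\Psi(\mu)-2\beta\|\mu\|^2=\sup_u\big[\varphi(u)-\beta\|u\|^2-\beta\|u-2\mu\|^2\big]$$
is concave, because the bracket is jointly concave.

We have $\varphi(u)\le\Psi(\mu)+2\beta\|u-\mu\|^2$ for all $\mu$. By (5), equality holds at $\mu=u-p/(4\beta)$, which is within distance one of $u$. So the uniform distance between two functions $\varphi$ on the unit ball is at most the distance between their transforms $\Psi$ on the ball of radius two.

**Successive refinement.** Put $t_l=4^{-l}$ and $h_l=2^{-l}\beta^{-1/2}$, and let $\mathbb B_l$ be the centered ball of radius $2+2^{2-l}$. We construct partitions of the set of transforms whose pieces at stage $l$ have diameter at most $t_l$ on $\mathbb B_l$. Stage $0$ has one piece.

Let $\chi$ be the difference of two functions in one piece at stage $l$. Both functions $\pm\chi+4\beta\|\cdot-\mu\|^2$ are convex, for any $\mu$. Take $\mu,\mu'\in\mathbb B_{l+1}$ with $\|\mu'-\mu\|=\lambda h_l$ and $0<\lambda\le1/40$. The point $\mu+(\mu'-\mu)/\lambda$ lies in $\mathbb B_l$, so convexity gives
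$$|\chi(\mu')|\le|\chi(\mu)|+\lambda(t_l+4\beta h_l^2)\le|\chi(\mu)|+t_l/8 .$$
Choose an $h_l/40$-net of $\mathbb B_{l+1}$ with at most $(321/h_l)^k$ points. At each net point, the values taken by the piece lie in an interval of length $t_l$. Cut each such interval into eight equal parts and split the piece accordingly. The new pieces have diameter at most $t_l/4$ on $\mathbb B_{l+1}$.

Summing over stages, the logarithm of the number of pieces at stage $l$ is at most $(321\cdot2^l\sqrt\beta)^k\log8$. Hence $\mathcal C_{k,\beta}$ splits into at most $\exp((C\beta/t)^{k/2})$ pieces of diameter at most $t/2$ on the unit ball. We do this for each of the $G$ cells.

**The projection.** Let $\nu=t/(8\sqrt{k\beta})$, and let $a$ be a row of $U$, so that $\|a\|\le1$. Start from $\tilde a=0$. While one of the given points in $\Gamma$ satisfies $|\langle a-\tilde a,\bar z\rangle|>\nu$, add $\pm\nu\bar z$ to $\tilde a$, using the sign of this inner product.

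Each step lowers $\|a-\tilde a\|^2$ by at least $\nu^2$. So there are at most $\nu^{-2}$ steps per row, and at most $(4n+1)^{k/\nu^2}$ outcomes for the $k$ rows together. Two matrices with the same outcome satisfy $\|(U-U')\bar z\|\le2\sqrt k\,\nu$ at these points. This changes $\varphi_a(U\bar z)$ by at most $4\sqrt{k\beta}\,\nu=t/2$. Combining the partitions proves the lemma. ∎

### C.2 Proof of Proposition 2

Let $\zeta_{n+1},\dots,\zeta_{2n}$ be an independent sample, and write $D_i=D(\zeta_i)$. Let $h(D)$ be the $2s$-th largest of $D_1,\dots,D_{2n}$. Decompose
$$D_i=D_i^\sharp+E_i,\qquad D_i^\sharp=(D_i-h(D))_+,\qquad E_i=\min(D_i,h(D)).$$
At least $2s$ of the $E_i$ equal $h(D)$, and all of them are nonnegative. So for $I\subseteq\{1,\dots,n\}$ with $|I|\le s$,
$$\sum_{i\in I}E_i-\sum_{i\le2n,\ i\notin I}E_i=2\sum_{i\in I}E_i-\sum_{i\le2n}E_i\le0 .$$
Since $D^\sharp_i\ge0$, it follows that
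$$\Lambda_s(D)-\sum_{i>n}D_i\le\sum_{i\le n}\big(D^\sharp_i-D^\sharp_{n+i}\big).$$
The threshold $h(D)$ is unchanged when $\zeta_i$ and $\zeta_{n+i}$ are swapped. Jensen's inequality and random swapping therefore give
$$\mathbb E\sup_D[\Lambda_s(D)-nPD]\le\mathbb E\,\mathbb E_\sigma\sup_{v\in\mathcal V}X_v,\qquad X_v=\sum_{i\le n}\sigma_i(v_i-v_{n+i}),$$
where $\mathcal V\subseteq[0,1]^{2n}$ is the set of vectors $D^\sharp$. Each of these has at most $2s$ nonzero entries.

Condition on the $2n$ points. Order statistics are $1$-Lipschitz in the maximum norm, so $D\mapsto D^\sharp$ is $2$-Lipschitz. Apply Lemma 1 at scale $t/4$ to both $\Phi$ and $\Phi'$. For a universal $C_0\ge1$, this partitions $\mathcal V$ into at most $e^{\mathcal H(t)}$ pieces of diameter at most $t$, where
$$\mathcal H(t)=G(C_0\beta/t)^{k/2}+C_0k^2\beta t^{-2}\log n=s(\xi/t)^{k/2}+C_0k^2\beta t^{-2}\log n .$$
Let $\pi_lv\in\mathcal V$ represent the piece containing $v$ at scale $2^{-l}$, with $\pi_0$ constant.

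Let $l^*$ be the number of integers $l\ge1$ with $2^{-l}\ge\xi$. Then $2^{-l^*}\le2\xi$. Also $l^*\le\log_2n$, because $\xi\ge1/n$. Sparsity gives
$$|X_v-X_{\pi_{l^*}v}|\le4s\,2^{-l^*}\le8s\xi.$$
The increment $\pi_lv-\pi_{l-1}v$ takes at most $e^{2\mathcal H(2^{-l})}$ values, each of Euclidean norm at most $6\sqrt s\,2^{-l}$. As $\mathbb E_\sigma X_{\pi_0v}=0$, we obtain
$$\mathbb E_\sigma\sup_vX_v\le8s\xi+C\sqrt s\sum_{l=1}^{l^*}2^{-l}\sqrt{\mathcal H(2^{-l})}\le Cs\,\omega_k(\xi)+Ck\sqrt{s\beta}\,\log^{3/2}n .\qquad∎$$

For later use, geometric summation and $l^*\le\log_2n$ give
$$\omega_k(\xi)\le\begin{cases}C\xi,&k\ge5,\\ \xi+C\xi^{3/4},&k\in\{3,4\},\\ \xi+\xi^{k/4}\log_2n,&k\le4.\end{cases}\tag{6}$$

### C.3 Proof of Theorem 4

The claim is trivial if $k$, $b$ or $K$ exceeds $n$. Rounding $b$ up to a power of two at most doubles $b$ and does not increase $K$. We may thus assume that $k,K\le n$ and that $b\le2n$ is a power of two. Put $\beta_j=2^{j+2}b$.

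**Step 1: the event.** A *configuration* consists of such $k$ and $b$, an integer $0\le J\le1+2\log_2n$, and integers $s_1,\dots,s_J\in\{1,\dots,n\}$. Set $s_0=n$. There are at most $e^{C\log^2n}$ configurations. For each of them define
$$Z=\sup\sum_{j=0}^J\big[\Lambda_{s_j}(D_j)-nPD_j\big],\qquad D_j=\Phi_{j-1}-\Phi_j .$$
The supremum is over all chains $1=\Phi_{-1}\ge\Phi_0\ge\dots\ge\Phi_J$ with $\Phi_j\in\mathcal F_{k,\beta_j}$.

Replacing one sample $\zeta$ by $\zeta'$ changes the sum by at most $\sum_j|D_j(\zeta)-D_j(\zeta')|$. This is at most $2$, since $D_j\ge0$ and $\sum_jD_j\le1$. Let $\xi_j=C_0\beta_j(G/s_j)^{2/k}$. By Proposition 2, bounded differences and a union bound, with probability at least $1-\Delta/2$ every configuration satisfies
$$Z\le C\sum_{j=0}^J\Big[s_j\omega_k(\xi_j)+k\sqrt{s_j\beta_j}\,\log^{3/2}n\Big]+C\sqrt{n\big(\log^2n+\log(1/\Delta)\big)} .\tag{7}$$
With probability at least $1-\Delta/2$ we also have
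$$P_n(\Gamma^c)\le\eta+\sqrt{\log(2/\Delta)/(2n)} .\tag{8}$$
Assume (7) and (8). The rest of the proof is deterministic.

**Step 2: paraboloids in $k$ dimensions.** Let the rows of $U$ be orthonormal eigenvectors of $\frac1n\sum_iH_i$ for its $k$ largest eigenvalues, padded with zero rows if $k>m$. Put
$$Q=I-U^\top U,\qquad \epsilon_i=6\sqrt{\operatorname{Tr}(QH_iQ)}.$$
By Jensen's inequality, $\frac1n\sum_i\epsilon_i\le6\sqrt{\tau_k}$.

The quadratic $q_i$ is nonnegative everywhere, so it has the form $a+\frac12\|H_i^{1/2}(v-c)\|^2$ with $a\ge0$. Consequently
$$\big|\sqrt{q_i(v)}-\sqrt{q_i(U^\top Uv)}\big|\le\|H_i^{1/2}Qv\|/\sqrt2 .$$
The map $t\mapsto\min(1,t^2)$ is $2$-Lipschitz. For $\|v\|\le4$ we therefore get
$$F_i(v)\le\min(1,q_i(v))\le q_i(U^\top Uv)+\epsilon_i.$$

For $\zeta_i\in\Gamma$, let $\lambda_i=R(z_i)/\|z_i\|\in[1,2)$ and define
$$\tilde q_i(u)=q_i\big(\lambda_iU^\top(u-U\bar z_i)\big)+\epsilon_i,\qquad u\in\mathbb R^k .$$
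A point $(z,y)$ in the cell of $\zeta_i$ corresponds to the perturbation $v=\lambda_i(\bar z-\bar z_i)$, which has norm at most $4$. Hence
$$F(z,y)\le\tilde q_i(U\bar z)\ \text{ on this cell},\qquad \tilde q_i(U\bar z_i)=F(\zeta_i)+\epsilon_i .\tag{9}$$
Moreover $\tilde q_i\ge0$, and its Hessian is at most $4\operatorname{Tr}(H_i)\,I$.

**Step 3: the chain.** For $j\ge0$ let $I_j=\{i:\operatorname{Tr}H_i\le2^{j+1}b\}$. On a cell $a\subseteq\Gamma$ set
$$\Phi_j(z,y)=\min\Big(1,\ \min_{i\in I_j,\ \zeta_i\in a}\tilde q_i(U\bar z)\Big),$$
and set $\Phi_j=1$ outside $\Gamma$. Minima of concave functions are concave, so $\Phi_j\in\mathcal F_{k,\beta_j}$. The sequence decreases, and $\Phi_j\ge F$ by (9).

For $j\ge1$ let $s_j=n-|I_{j-1}|$, the number of $i$ with $\operatorname{Tr}H_i>2^jb$. For any $t\ge0$ we have $\sum_{j\ge1:\,2^jb<t}2^jb\le2(t-b)_+$. Therefore
$$\sum_{j\ge1}s_j\beta_j\le8nK .\tag{10}$$
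Put
$$\theta=K^{\frac k{2+k}}(G/n)^{\frac2{2+k}},$$
and let $J\ge0$ be minimal with $s_{J+1}\le n\theta$. Then $s_j>n\theta$ for $1\le j\le J$. If $J\ge1$, then $s_J\ge1$, and (10) gives $K>0$ and $2^{J+2}\le8n^2$. So $(k,b,J,s_1,\dots,s_J)$ is a configuration.

We have $\Lambda_n(D_0)=nP_nD_0$. For $j\ge1$, choosing $I$ as the complement of $I_{j-1}$ gives
$$nP_nD_j\le\Lambda_{s_j}(D_j)+2\sum_{i\in I_{j-1}}D_j(\zeta_i).$$
Fix $i$ with $\zeta_i\in\Gamma$, and let $j_0$ be the first index with $i\in I_{j_0}$. If $j_0\le J$, then by (9)
$$\sum_{j_0<j\le J}D_j(\zeta_i)=\Phi_{j_0}(\zeta_i)-\Phi_J(\zeta_i)\le\epsilon_i.$$
Outside $\Gamma$ all $D_j$ vanish. Since $\Phi_J=1-\sum_jD_j$, we conclude that
$$(P-P_n)\Phi_J=\sum_{j=0}^J(P_n-P)D_j\le Z/n+12\sqrt{\tau_k}.$$
Finally, $PF\le P\Phi_J$, and (9) gives
$$P_n\Phi_J\le P_nF+6\sqrt{\tau_k}+s_{J+1}/n+P_n(\Gamma^c).$$
Combining these inequalities,
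$$(P-P_n)F\le Z/n+18\sqrt{\tau_k}+\theta+P_n(\Gamma^c).\tag{11}$$

**Step 4: summing the levels.** It remains to bound the sum in (7). By Cauchy–Schwarz and (10),
$$\sum_{j=0}^J\sqrt{s_j\beta_j}\le C\sqrt{n(K+b)\log n}.\tag{12}$$
At level zero, $\xi_0=4C_0b(G/n)^{2/k}$. The first and third cases of (6) give
$$n\,\omega_k(\xi_0)\le Cnb(G/n)^{2/k}+Cb\sqrt{Gn}\,\log n .$$

Now let $1\le j\le J$, and write
$$s_j=n\theta a_j,\qquad \beta_j=8(K/\theta)\gamma_j .$$
Then $a_j>1$, and $\sum_ja_j\gamma_j\le1$ by (10). In particular the $\gamma_j$ are at most one, and they double with $j$. Since $(G/(n\theta))^{2/k}=\theta/K$, we have $\xi_j=8C_0\gamma_ja_j^{-2/k}$. Thus
$$\sum_{j=1}^Js_j\xi_j\le8C_0n\theta\sum_ja_j\gamma_j\le8C_0n\theta .$$
By (6), this suffices for $k\ge5$. For $k\in\{3,4\}$ we also need
$$\sum_{j=1}^Js_j\xi_j^{3/4}\le Cn\theta\sum_j\gamma_j^{3/4}a_j^{5/8}\le Cn\theta\sum_j\gamma_j^{1/8}\le Cn\theta ,$$
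where we used $1-\frac3{2k}\le\frac58$ and $a_j\le1/\gamma_j$. For $k=2$ the additional terms are
$$s_j\xi_j^{1/2}\log_2n=\sqrt{C_0Gs_j\beta_j}\,\log_2n,$$
and (12) bounds their sum. In every case,
$$\frac Zn\le C\Bigg[\theta+b\Big(\frac Gn\Big)^{2/k}+k\log^2n\sqrt{\frac{G(K+b^2)}n}+\sqrt{\frac{\log(1/\Delta)}n}\Bigg].$$
Together with (8) and (11), this proves the theorem. ∎

### C.4 Proof of Proposition 6

Let $V$ be the row space of $\mathbf w$ and $\Pi$ the orthogonal projection onto it. Both $F_i(v)$ and $T_i(v)$ depend only on $\Pi v$, so we work on $V$. Let $A_i=\nabla^2T_i$ and
$$\rho_i=\sup_{0<\|v\|\le\delta}\frac{(F_i(v)-T_i(v))_+}{\|v\|^2}.$$
Splitting the ball into dyadic annuli gives
$$\frac1n\sum_i\rho_i\le\sum_{l\ge0}\frac{M(2^{-l}\delta)^3}{(2^{-l-1}\delta)^2}=8M\delta .$$
For a unit vector $e\in V$,
$$0\le F_i(\delta e)+F_i(-\delta e)\le2F_i(0)+\delta^2\big(e^\top A_ie+2\rho_i\big).\tag{13}$$
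Summing over an orthonormal basis of $V$ yields $\kappa_i\ge-2r(\rho_i+\delta^{-2}F_i(0))$. Averaging the negative parts of the $\kappa_i$ proves (3).

By (13), the quadratic
$$q(v)=T_i(v)+(\rho_i+\delta^{-2})\|v\|^2$$
is convex on $V$. It satisfies $q\ge F_i\ge0$ for $\|v\|\le\delta$. If $\|v\|=t\delta$ with $t>1$, convexity gives
$$q(v)\ge tq(v/t)-(t-1)q(0)\ge1-t,$$
and so $q(v)+\delta^{-2}\|v\|^2\ge1-t+t^2\ge1\ge F_i(v)$. Hence
$$H_i=A_i+(2\rho_i+4\delta^{-2})\Pi$$
is an envelope. It satisfies $\operatorname{Tr}H_i-4r\delta^{-2}\le\kappa_i+2r\rho_i$. Taking positive parts and averaging finishes the proof. ∎

### C.5 Proof of Theorem 7

There is nothing to prove if $M=\infty$. Otherwise, apply Theorem 4 to the envelopes of Proposition 6, with $k=r$ and $b=4r\delta^{-2}$. Then $\tau_k=0$ and $K\le16K_\delta$, which gives the first bound.

For (a), choose $\delta=n^{-1/(2r(r+2))}$, so that $K_\delta=\kappa_++o(1)$. Up to logarithms, the second and third terms decay with exponents
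$$\frac2{r+2}+\frac3{r(r+2)}\qquad\text{and}\qquad\frac12-\frac1{r(r+2)}.$$
Both exceed $2/(r+2)$ for $r\ge3$.

For (b), take $r=2$ and $\delta=1$. If $G\le n$, then $G/n\le\sqrt{G/n}$. If $G>n$, the claim is trivial. ∎

### C.6 Proof of Theorem 8

**A common construction.** Given $\mathbf w$, put $u_i=\mathbf wz_i$. Choose numbers $\beta_i>0$ that agree whenever the $u_i$ agree, and let
$$g_0(u)=\min\Big(1,\ \min_i\beta_i\|u-u_i\|^2\Big).$$
Near $u_i$, this function equals $\beta_i\|u-u_i\|^2$. Elsewhere it is continuous and positive, so locally some constant lies between $g_0/2$ and $g_0$. A partition of unity yields a smooth $g$ with $g_0/2\le g\le g_0$ and with $g=g_0$ near every $u_i$.

The loss for label $0$ is $g$ itself, so $\mathcal E_{emp}=0$. Also
$$F_i(v)\le\beta_i\|z_i\|^2\|\mathbf wv\|^2=T_i(v)\quad\text{for all }v.$$
Thus $M=0$ and $\kappa_i=2\beta_i\|z_i\|^2\|\mathbf w\|_F^2\ge0$.

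In both parts, the distribution has a light component of mass $\varepsilon\in[1/n,1]$ and a heavy component of mass $1-\varepsilon$. By Markov's inequality, with probability at least $1/2$ there are at most $2n\varepsilon$ light samples. We work on this event.

**(a)** Let $\varepsilon=B^{r/(2+r)}n^{-2/(2+r)}$. Fix a smooth density $\mu$ supported in the unit ball of $\mathbb R^r$ and bounded by twice the uniform density. Draw $u\sim\mu$. Let the first $r$ coordinates of $z$ be $u+12e_1$ in the light component and $u-12e_1$ in the heavy one. Draw the remaining coordinates independently from a smooth density supported in the unit ball. Then $8<\|z\|\le16$, so one cell suffices.

Let $\mathbf w$ select the first $r$ coordinates, and put $\rho=(8n\varepsilon)^{-1/r}$. Take $\beta_i=\rho^{-2}$ for light samples and $\beta_i=1$ for heavy ones.

The balls of radius $\rho$ around the light $u_i$ cover at most a fraction $2n\varepsilon\cdot2\rho^r=1/2$ of the light component. On the rest of that component $g_0=1$, so $\mathcal E_{gen}\ge\varepsilon/4$. Finally, $\varepsilon(n\varepsilon)^{2/r}=B$ gives
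$$\kappa_{Tr}\le512r\big(1+2\varepsilon\rho^{-2}\big)\le512r(1+16B)\le9000\,rB .$$

**(b)** Let $\varepsilon=\sqrt{B/n}$ and $N=\lceil4n\varepsilon\rceil\le\min(4n,5n\varepsilon)$. Take orthonormal vectors $e_0,\dots,e_N$. The heavy component is the atom $e_0$, and the light component is uniform on $e_1,\dots,e_N$.

Let $\mathbf w$ be the row vector with coefficient $-\sqrt N$ on $e_0$, coefficient $1$ on each unsampled light atom, and $0$ otherwise. Then $\|\mathbf w\|^2\le2N$. Take $\beta_i=1$ for light samples and $\beta_i=1/N$ for heavy ones.

At least half of the light atoms are unsampled. They are mapped to $u=1$, where $g_0=1$, so $\mathcal E_{gen}\ge\varepsilon/4$. Finally,
$$\kappa_{Tr}\le4+2\varepsilon\cdot4N\le4+40n\varepsilon^2\le44B .\qquad∎$$
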